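# MINIMAX RATES FOR MULTI-STAGE AND ONLINE SAMPLING OF MULTIFRACTAL SIGNALS

Claude

*Autonomous unpublished manuscript*

*Abstract:* A bounded signal on an interval is to be recovered from $n$ observations with independent Gaussian errors, made at adaptively chosen times. Its regularity may change from point to point, subject to bounds on the moments of its local oscillation. The bounds are given by a concave scaling function that satisfies two growth conditions. For every such class, every $L^q$ loss with $1\le q<\infty$, and every number of sampling stages, finite or not, we find the minimax convergence rate up to a logarithmic factor. To the same accuracy, the rate of unrestricted sequential sampling is attained by one online rule, which never returns to an earlier time and knows neither the scaling function nor the loss. For squared error and a strictly concave scaling function, each added stage improves the rate by a power of $n$, so that no fixed number of stages is optimal. The designs use short bursts of closely spaced observations.

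*Key words and phrases:* Active learning, averaged modulus of smoothness, convergence rates, minimax, multifractal formalism, online sampling, random cascade, rate switching, sequential design.

## 1. Introduction

Records of turbulent flow and of network traffic have a feature in common. Quiet stretches are broken by active ones, and an active stretch, once magnified, has quiet and active parts of its own. An instrument that can afford only a limited number of readings should presumably spend most of them where the activity is. However, it must first find the activity, and the search is paid for from the same allowance.

Hall and Penev (2004) proposed changing the sampling rate when empirical wavelet coefficients cross a threshold. Hall, Kerkyacharian and Picard (2004) studied the idea uniformly over function classes. Their scheme samples each block slowly and then resamples the irregular blocks quickly, and their risk bound is expressed through the proportion of irregular blocks. That work leads to three questions. What is the best rate for a signal of highly variable regularity when the total number of observations is fixed? Are two rounds of sampling enough? Is anything lost when, as in real time, a block cannot be sampled again?

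Over the usual smoothness classes these questions have little content. Adaptive sampling does not improve the $L^2$ rate over Hölder balls (Castro, Willett and Nowak (2006)), and improves the supremum norm rate over Besov balls by at most a logarithm (Bull (2013)). Polynomial gains are known for jumps and edges (Hall and Molchanov (2003), Castro, Willett and Nowak (2006)). Bull (2013) obtained them for "detectable" functions, whose fine-scale roughness is announced by large coefficients at coarser scales. For multifractal signals, which have a continuum of local regularities, Gloter and Hoffmann (2010) found minimax rates in the white noise model, where there is no design to choose.

We answer the three questions for multifractal classes, without any assumption of detectability or self-similarity. A class is specified by requiring the $p$th moment of the local oscillation at scale $h$ to be at most of order $h^{\zeta(p)}$, where $\zeta$ is concave and satisfies (2.3) below. With $k$ stages, the minimax value of $E\int|\hat g-g|^q$ is $n^{-\theta_k}$ up to a logarithmic factor, and we give $\theta_k$ for all $1\le k\le\infty$ and $1\le q<\infty$. For $q\le2$ the extreme cases solve

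$$\zeta(q-2\theta_1)=\theta_1,\qquad \zeta\Big(\frac{q-2\theta_\infty}{1+\theta_\infty}\Big)=\frac{\theta_\infty}{1+\theta_\infty}.$$

The first equation gives the exponent of Gloter and Hoffmann. To our knowledge, the exponents for $k\ge2$ are new. If $q\le2$ and $\zeta$ is strictly concave, then $\theta_1<\theta_2<\cdots<\theta_\infty$. For larger $q$ the cost of the search can dominate, and the formula for $\theta_\infty$ changes. In every case an online rule attains $\theta_\infty$.

Several of our tools are borrowed. Concentrating later stages on what survives earlier ones is the idea of the two-stage schemes above, and of distilled sensing (Haupt, Castro and Nowak (2011)). Restarting an online fit when the data contradict it is a familiar device; see, for example, Baby and Wang (2019). We also use the random nets of Haussler and Welzl (1987), and combine estimates in the manner of Lepski (1990).

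Only the total number of observations is restricted in this paper. The instantaneous rate is not, and our designs use bursts on a grid whose mesh is of order $n^{-4}$. We make no attempt to optimise logarithmic factors.

## 2. Models and Methodology

### 2.1. Data and designs

At most $n$ observations

$$Y_i=g(X_i)+\epsilon_i,\qquad X_i\in[0,1],\tag{2.1}$$

are made of a measurable signal $g$ with $|g|\le1$. The errors are independent $\mathrm N(0,\sigma^2)$, with $\sigma>0$. In a *sequential* design, the decision to continue and the next time $X_i$ are measurable functions of the earlier data and of a randomising variable $\xi$, independent of the errors.

The design has *$k$ stages* if the observations come in $k$ batches, the size and times of each being determined by $\xi$ and the earlier batches. Thus $k=1$ covers all non-adaptive designs, including random ones. We write $k=\infty$ for the class of all sequential designs. A sequential design is *online* if $X_1<X_2<\cdots$.

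### 2.2. Multifractal classes

Fix an integer $r\ge1$. All polynomials below have degree less than $r$. The local oscillation of $g$ is

$$\omega(x,h)=\min_{\pi}\ \sup\{|g(u)-\pi(u)|:\ u\in[0,1],\ |u-x|<h\},$$

where the minimum is over polynomials. It is lower semicontinuous in $x$, being the supremum of the corresponding errors on finite subsets of the window. For $\gamma\ge1$, let $\mathcal M(\zeta,\gamma)$ consist of the signals with $|g|\le1$ and

$$\int_0^1\omega(x,h)^p\,dx\le\gamma^{1+p}h^{\zeta(p)}\qquad(p>0,\ 0<h\le1).\tag{2.2}$$

We assume throughout that

$$\begin{gathered}\zeta:[0,\infty)\to[0,\infty)\text{ is concave and not identically zero,}\\ \zeta(p)\le rp,\quad\text{and}\quad\{\zeta(p)-1\}/p\text{ is nondecreasing for }p>0.\end{gathered}\tag{2.3}$$

Then $\zeta$ is continuous and nondecreasing, $\zeta(0)=0$, and $\zeta(p)>0$ for $p>0$.

The integrals in (2.2) are versions of the averaged moduli of Sendov and Popov (1988), and of the structure functions behind the oscillation spaces of Jaffard (2004). In the formalism of Frisch and Parisi (1985), regularity $\zeta'(p)$ occurs on a set of dimension $1+p\zeta'(p)-\zeta(p)$. The last condition in (2.3) says that these dimensions are nonnegative; compare Jaffard (2000). A linear $\zeta$ describes a single Hölder regularity.

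For $0<a\le1$ and $h>0$, define

$$\mathcal E(a,h)=\{x:\omega(x,h)>a\},\qquad \rho(a,h)=\inf_{p\ge0}a^{-p}h^{\zeta(p)}.$$

As a function of $h$, $\rho$ is nondecreasing and upper semicontinuous, and it equals 1 for $h\ge1$. Writing $|\cdot|$ for Lebesgue measure, Markov's inequality gives

$$|\mathcal E(a,h)|\le\gamma\,\rho(a/\gamma,h)\qquad\text{for }g\in\mathcal M(\zeta,\gamma).\tag{2.4}$$

So $\rho$ bounds the proportion of time for which the signal is irregular, at each amplitude and scale.

### 2.3. Probes, fits and layers

Take $n$ large, and put

$$J=\lceil\log_2n\rceil,\qquad \ell=J^2,\qquad \eta=4^{-J},\qquad M=8^J.$$

Cut $[0,1)$ into *slots* $[z_i,z_{i+1})$, where $z_i=i/M$. A *run* is a union of consecutive slots. Dyadic intervals are also taken to be open on the right.

Our estimators consist of *layers* that operate in parallel. There is one layer for each amplitude $a=1,\frac12,\frac14,\ldots,a_*$, where $a_*$ is the smallest power of two for which

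$$N=N(a)=na^2/\ell^3$$

is at least 1. There are at most $J$ layers.

A *probe* of slot $i$ in layer $a$ consists of $\ell/a^2$ observations at fixed times in the slot. Let $y_i$ be their mean, truncated to $[-1,1]$, and let $v_i$ be the mean of $g$ at those times. The grid of mesh $16^{-J}$ has room to give every layer and stage its own times. To probe slot $i$ *at rate* $\Lambda$ means to probe it if $U_i\le\Lambda/M$. The $U_i$ are independent and uniform on $[0,1]$, and are drawn afresh for each layer and stage.

A polynomial bounded by 2 on some subinterval of $[0,1]$ of length $\eta$ has coefficients of size $O(\eta^{1-r})$. By rounding coefficients we obtain a set $\Pi_n$ of $n^{O(1)}$ polynomials that approximates every such polynomial to within $1/n$ on $[0,1]$. We say that $\pi\in\Pi_n$ *fits* a collection of probes if $|\pi(z_i)-y_i|\le4a$ for each of them. The corresponding estimate is the step function $\pi^*$ equal to $\pi(z_i)$ on slot $i$. When several polynomials fit, the first in a fixed order is used.

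To *interpolate* on a dyadic interval of length at least $\eta$, divide it into $r$ equal parts and probe the slots containing their left ends. Use a fit to these $r$ probes, or zero if there is none.

Each layer will produce an estimate $\hat g_a$. Put $C_0=8+7r(4r)^{r-1}$ and $f_2=0$. For $a=1,\frac12,\ldots,a_*$ in turn, let

$$f_a(x)=\text{the point of }[f_{2a}(x)-3C_0a,\ f_{2a}(x)+3C_0a]\text{ nearest to }\hat g_a(x).\tag{2.5}$$

The final estimate $\hat g$ is $f_{a_*}$ truncated to $[-1,1]$. If a scheme asks for more than $n$ observations, we halt it and put $\hat g=0$.

### 2.4. Online estimator

Each layer passes through the slots from left to right and groups them into runs called *segments*. The first segment starts at 0. Whenever a new probe cannot be fitted together with the probes in the current segment, that segment is closed, and the newly probed slot starts the next one.

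Let $A_i$ be the distance from $z_i$ back to the start of the segment that is current when slot $i$ is reached. Let $\mathcal H$ be the set of powers of two in $[\eta,2]$. Slot $i$ is probed at rate

$$\Lambda(i)=N\sum_{h\in\mathcal H}\frac{I(A_i<h)}{h+T_h(i)},\qquad T_h(i)=M^{-1}\,\mathrm{Card}\{i'<i:A_{i'}<h\}.\tag{2.6}$$

Thus the rate jumps after a failed fit and then falls back. The size of the jump at each scale is governed by the time that has already been spent at that scale.

On each segment, $\hat g_a$ is given by a fit to its probes. The one exception is $[1-\eta,1)$, where we interpolate instead. The $r$ probes needed there are always made, and are also treated as ordinary probes. The whole procedure depends only on $n$ and $r$.

### 2.5. Multi-stage estimators

With $k<\infty$ stages, each layer starts from $G_0=[0,1)$. In stage $j<k$ it probes the slots of $G_{j-1}$ at a constant rate $\Lambda_j$. A dyadic interval $S\subseteq[0,1)$ *passes* if $|S|\ge\delta_j$ and the probes made in $S$ during this stage can be fitted. For each maximal passing interval $S$, the fit defines $\hat g_a$ on $S\cap G_{j-1}$. What remains of $G_{j-1}$ is $G_j$.

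In stage $k$ we cut $G_{k-1}$ into dyadic intervals of length $\delta_k$ and interpolate on each. A layer may also end early, with $\hat g_a=0$ on what remains. The rates, the lengths and the stage at which a layer ends are specified in Section 4.5. They depend on $\zeta$, $\gamma$ and $q$.

## 3. Theoretical Properties

### 3.1. Main results, and discussion

Let

$$R_k(n)=\inf\ \sup_{g\in\mathcal M(\zeta,\gamma)}E\int_0^1|\hat g-g|^q,$$

where the infimum is over all $k$-stage designs with at most $n$ observations, and all estimators.

Put $\zeta^{-1}(y)=\inf\{p\ge0:\zeta(p)\ge y\}$, with $\inf\emptyset=\infty$. For $b\ge0$ and real $c$, define

$$H(b,c)=(b+c)\,\zeta^{-1}\Big(\frac b{b+c}\Big)\quad\text{if }b+c>0,$$

with $H(0,0)=0$, and $H(b,c)=\infty$ in the remaining cases. For finite $k$, let $\theta_k$ be the supremum of $\theta=c_1+\cdots+c_k$ over nonnegative weights $c_j$ such that

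$$2\theta+H(c_1,c_2)+\cdots+H(c_{k-1},c_k)+H(c_k,1-\theta)\le q.\tag{3.1}$$

Let $\theta_\infty$ be the supremum of $\theta=c_1+c_2$ over nonnegative $c_1,c_2$ such that

$$2\theta+H(c_1,\theta)+H(c_2,1-\theta)\le q.\tag{3.2}$$

All these exponents are at most $q/2$. Below, $C$ denotes positive constants depending only on $\zeta,\gamma,r,\sigma,q$ and $k$.

**Theorem 1.** *Assume (2.3), and let $\gamma\ge1$, $1\le q<\infty$ and $k\in\{1,2,\ldots,\infty\}$. For all sufficiently large $n$,*

$$C^{-1}n^{-\theta_k}\le R_k(n)\le C(\log n)^{2+5q}\,n^{-\theta_k}.$$

**Theorem 2.** *The online estimator of Section 2.4 uses at most $n$ observations. For every $\zeta$ satisfying (2.3), every $\gamma\ge1$, $\sigma>0$ and $1\le q<\infty$, and all sufficiently large $n$, it satisfies*

$$\sup_{g\in\mathcal M(\zeta,\gamma)}E\int_0^1|\hat g-g|^q\le C(\log n)^{2+5q}\,n^{-\theta_\infty}.$$

To describe the exponents, let $\theta^\circ$ be the unique root in $(0,q/2)$ of

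$$\zeta\Big(\frac{q-2\theta}{1+\theta}\Big)=\frac\theta{1+\theta}.\tag{3.3}$$

Note that $\theta^\circ<1$ whenever $q\le2$.

**Corollary 1.** *Assume (2.3) and $1\le q<\infty$.*

*(a) $\theta_1$ is the root of $\zeta(q-2\theta)=\theta$. The sequence $\theta_k$ is nondecreasing and converges to $\theta_\infty$.*

*(b) $\min(\theta^\circ,1)\le\theta_\infty\le\theta^\circ$.*

*(c) If $\theta^\circ\le1$, then $\theta_\infty>\theta_1$ if and only if $\zeta$ is not linear on $[0,q-2\theta_1]$.*

*(d) If $\theta^\circ<1$, then $\theta_\infty-\theta_k\le\theta_\infty^{k+1}$. If in addition $\zeta$ is strictly concave, then $\theta_k<\theta_{k+1}$ for every finite $k$.*

For squared error, therefore, adaptive sampling gains a power of $n$ exactly when the scaling function is nonlinear over the relevant range. When it is strictly concave, every two-stage scheme falls short of the best rate by a power of $n$, whatever thresholds and estimator it uses. The online rule does not.

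As a first example, suppose that the oscillation is $O(h^t)$ everywhere, and is $O(h^s)$ outside a set of measure $O(h^{1-d})$. This is the setting of two regularities, with the lower one confined to a set of dimension $d$. It corresponds to $\zeta(p)=\min(sp,1-d+tp)$. Take $0<t<s\le r$ and $t/s<d<1$. For $b+c>0$ we have $H(b,c)=\max[b/s,\{db-(1-d)c\}/t]$, and solving the resulting linear inequalities gives

$$\theta_1=\min\Big(\frac{qs}{2s+1},\frac{qt+1-d}{2t+1}\Big),\qquad \theta_\infty=\min\Big(\frac{qs}{2s+1},\frac{qt+1-d}{2t+d},\frac{qt+1-t/s}{2t+1}\Big).$$

The three terms in $\theta_\infty$ come from estimating the smooth part, estimating the rough part, and searching for isolated spikes. Only the first two appear in $\theta^\circ$. For $s=2$, $t=d=\frac12$ and $q=8$ we get $\theta_1=\frac94$, $\theta_\infty=\frac{19}8$ and $\theta^\circ=3$.

As a second example, take $\zeta(p)=\frac12\min(p,1)$ and $\gamma=1$. By Jensen's inequality and the bound $\omega\le1$, the class is

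$$\Big\{g:\ |g|\le1,\ \int_0^1\omega(x,h)\,dx\le h^{1/2}\text{ for }0<h\le1\Big\},$$

which is the unit ball of a norm. Here $H(b,c)=2b$ if $b\le c$, and $H(b,c)=\infty$ otherwise. For $q\ge4$ it follows that

$$\theta_k=\frac k{k+1},\qquad\theta_\infty=1.$$

So adaptive sampling can double the exponent over a convex, symmetric smoothness class. Polynomial gains from adaptation over such sets were found by Heinrich (2024) in a different problem, that of noiseless randomised parametric integration.

The gains are not confined to worst cases. Consider a cascade of the kind studied by Arneodo, Bacry and Muzy (1998), with binomial weights as in Meneveau and Sreenivasan (1987). Fix a nonzero, infinitely differentiable $\varphi$, supported in $(0,1)$, with $0\le\varphi\le1$. Let $\varphi_I$ be its copy on the interval $I$, with the same height. Let $2^{-r}<\beta_0<\beta_1<1$.

Give $[0,1)$ weight 1. A dyadic interval of weight $W_I$ gives its two halves the weights $\beta_0W_I$ and $\beta_1W_I$, the order being decided by an independent fair coin. With independent symmetric signs $\tau_I$, put

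$$g=(1-\beta_1)\sum_I\tau_IW_I\varphi_I,\qquad\zeta(p)=-\log_2\frac{\beta_0^p+\beta_1^p}2.\tag{3.4}$$

**Theorem 3.** *Let $g$ and $\zeta$ be given by (3.4), let $1\le q<\infty$, and average the risk $E\int|\hat g-g|^q$ over $g$. The least risk of a non-adaptive design is $n^{-\theta_1+o(1)}$. If $\theta^\circ\le1$, then $\theta^\circ>\theta_1$, and the online estimator has risk $n^{-\theta^\circ+o(1)}$. No sequential procedure achieves an exponent larger than $\theta^\circ$, even if it is told all the weights $W_I$.*

The proofs rest on two propositions. One identifies the least favourable signals, and the other describes what probes can establish.

### 3.2. Least favourable chains

Call a pair of positive numbers $(m,K)$ *admissible at height* $a\in(0,1]$ if

$$m\le\rho(a,m/K).$$

Informally, the class then allows oscillations of size $a$ on $K$ cells of total length $m$. Admissibility implies $m\le1$, and it is preserved when $K$ is lowered.

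Let $\nu>1$. For finite $k$, a *$k$-chain for sample size $\nu$* consists of a height $a$ and admissible pairs $(m_j,K_j)$, $1\le j\le k$, such that

$$\nu a^2m_k\le K_jm_{j-1}\quad(1\le j\le k),\qquad m_0=1.\tag{3.5}$$

Its *value* is $a^qm_k$. Condition (3.5) says that $\nu$ observations, spread over the cells of level $j-1$, reveal little about the contents of any one cell of level $j$.

An *$\infty$-chain* consists of a height $a$ and two admissible pairs $(m_1,K)$ and $(m_2,K)$ such that

$$\nu a^2m_2\le Km_1.\tag{3.6}$$

Its value is $a^qm_2$. A chain is *regular* if its $m$'s are nonincreasing, and its $K$'s are nondecreasing and at least 1.

**Proposition 1.** *Assume (2.3). For $1\le k\le\infty$, the supremum of the values of $k$-chains is $\nu^{-\theta_k}$, and the supremum over regular chains is the same. Moreover $\theta_k\le\theta_\infty$, and $a^q\rho(a,h)\le\nu^{-\theta_\infty}$ whenever $h\le\nu^{-2}$.*

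### 3.3. Local performance of probes

Within layer $a$, write $\mathcal E(h)=\mathcal E(a,h)$. Let $G=[0,1)$ for the online scheme, and $G=G_{j-1}$ in stage $j$ of a multi-stage scheme. A union of slots is probed *at rate at least* $\Lambda$ if each of its slots with $U_i\le\Lambda/M$ is probed.

**Proposition 2.** *Let $|g|\le1$, and run either scheme without the limit of $n$ observations. For large $n$, with probability at least $1-\exp(-\ell/C)$, the following hold in every layer and stage.*

*(a) If $h\ge\eta$, and $S$ is a run with $|S|\le h$ whose probes cannot be fitted, then $S\subseteq\mathcal E(h)$.*

*(b) Let $S$ be a run, and let $S\cap G$ be probed at rate at least $\Lambda$. Every run in $S\cap G$ of length at least $\ell/\Lambda$ contains a probe. If $\pi$ fits the probes in $S$, then $|\pi^*-g|\le C_0a$ on $(S\cap G)\setminus\mathcal E(\eta)$, outside a set of measure at most $\ell/\Lambda$.*

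*(c) Let $w\ge\eta$ and $x\notin\mathcal E(w)$. If $\pi$ fits $r$ probes whose slots lie in $(x-w,x+w)$ and have left ends at least $w/(2r)$ apart, then $|\pi^*(x)-g(x)|\le C_0a$. In particular, interpolation on $S$ has error at most $C_0a$ on $S\setminus\mathcal E(|S|)$.*

*(d) The number of probes made through the $U_i$ is at most $\ell+2M^{-1}\sum_i\Lambda(i)$, where $\Lambda(i)$ is the rate used in slot $i$.*

## 4. Proofs of Propositions and Theorems

### 4.1. Proof of Proposition 1

By lowering the $K$'s we may assume equality in (3.5). Write $a=\nu^{-x}$ and $m_j=\nu^{-u_j}$. The supremum of the values is $\nu^{-V}$, where $V$ is the infimum of $qx+u_k$ over $x\ge0$ and real $u_1,\ldots,u_k$ satisfying

$$px+u_j\ge\zeta(p)(1-2x+u_{j-1}+u_j-u_k)\qquad(p\ge0,\ 1\le j\le k),\tag{4.1}$$

with $u_0=0$. For $\infty$-chains the same holds with $k=2$ and $u_0=u_1$.

The point $x=\frac12$, $u=0$ is feasible. The constraints with $p=0$ give $u_j\ge0$, so $qx+u_k\le q/2$ bounds $x$ and $u_k$. Those with $p=1$ then bound $u_{k-1},\ldots,u_1$ in turn. By the finite intersection property, $V$ is the supremum of the values of the linear programmes obtained by restricting $p$ to finite sets containing 0 and 1.

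In such a programme, give the constraints multipliers $\lambda_{jp}\ge0$, and put

$$\lambda_j=\sum_p\lambda_{jp},\qquad c_j=\sum_p\lambda_{jp}\zeta(p),\qquad b_j=\sum_p\lambda_{jp}\,p.$$

The dual programme maximises $\theta=\sum c_j$ subject to

$$2\theta+\sum_jb_j\le q,\qquad\lambda_j=c_j+c_{j+1}\ \ (j<k),\qquad\lambda_k=c_k+1-\theta.$$

For $\infty$-chains the equalities are instead $\lambda_1=c_1+\theta$ and $\lambda_2=c_2+1-\theta$.

By Jensen's inequality, $b_j\ge H(c_j,\lambda_j-c_j)$. When the right side is finite, equality is obtained by placing all the mass at $p=\zeta^{-1}(c_j/\lambda_j)$, or by using no mass if $\lambda_j=0$. Linear programming duality therefore gives $V=\theta_k$.

Next we make a $k$-chain regular without reducing its value. Suppose that $m_{j-1}<m_j$ for some $j$, and take the last such $j$. Replace $m_1,\ldots,m_{j-1}$ by $m_j$, and again define the $K$'s by equality in (3.5). Each new $K_i$ with $i\le j$ is at most the old $K_j$, so admissibility is preserved. The $m$'s are now nonincreasing and the $K$'s nondecreasing. If $K_k\ge1$, replacing by $(1,1)$ each pair with $K_j<1$ gives a regular chain.

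To treat $K_k<1$, observe that

$$h\le1\ \text{ and }\ \rho(a,h)>0\quad\Longrightarrow\quad\rho(a,h)\ge h.\tag{4.2}$$

Indeed $a^{-p}h^{\zeta(p)-1}=[h^{\{\zeta(p)-1\}/p}/a]^p$. By (2.3) the base is nonincreasing in $p$, so if it is ever below 1 then $\rho(a,h)=0$. Now put $h=\min(1,m_k/K_k)\ge m_k$. By (4.2), $(h,1)$ is admissible, and by (3.5), $\nu a^2h\le1$. Hence $(1,1),\ldots,(1,1),(h,1)$ is a regular chain of no smaller value.

For an $\infty$-chain, replace $m_1$ by $\max(m_1,m_2)$, and use the preceding argument if $K<1$.

Taking the first pair of an $\infty$-chain $k-1$ times, followed by the second, gives a $k$-chain. So $\theta_k\le\theta_\infty$.

Finally, let $h\le\nu^{-2}$ and $m=\rho(a,h)>0$. If $m\ge1/\nu$, take $m_1=m_2=m$ and $K=m/h\ge\nu$. Otherwise take $m_1=1$, $m_2=m$ and $K=\nu m$. Either choice is an $\infty$-chain of value $a^qm$. ∎

### 4.2. Proof of Corollary 1

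(a) The formula for $\theta_1$ follows from $H(\theta,1-\theta)=\zeta^{-1}(\theta)$. Prefixing a zero weight in (3.1) shows that $\theta_k\le\theta_{k+1}$.

Let $k>q$, and take a regular $k$-chain of value at least $\nu^{-q}$. Then $m_k\ge\nu^{-q}$, so $m_{j-1}\le\nu^{q/k}m_j$ for some $j$. The pairs $(m_j,K_j)$ and $(m_k,K_j)$ form an $\infty$-chain for sample size $\nu^{1-q/k}$. Proposition 1 gives $\theta_k\ge(1-q/k)\theta_\infty$, and convergence follows.

(b) The inequality $2\theta+H(\theta,1)\le q$ is equivalent to $\theta\le\theta^\circ$. Convexity of $\zeta^{-1}$ gives

$$H(c_1,\theta)+H(c_2,1-\theta)\ge H(\theta,1).$$

For $\theta\le1$ there is equality at $c_1=\theta^2$, $c_2=\theta(1-\theta)$.

(c) Here $\theta_\infty=\theta^\circ$. With $p=q-2\theta_1$, we have $\theta^\circ=\theta_1$ exactly when $\zeta\{p/(1+\theta_1)\}=\zeta(p)/(1+\theta_1)$. Since $\zeta$ is concave and $\zeta(0)=0$, this holds exactly when $\zeta$ is linear on $[0,p]$.

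(d) Put $\theta=\theta^\circ$. Take $c_j$ proportional to $\theta^{k+1-j}$ for $1\le j\le k+1$, with sum 1. Then $H(c_j,c_{j+1})=c_{j+1}H(\theta,1)$, and

$$c_1+\cdots+c_k=\theta\,\frac{1-\theta^k}{1-\theta^{k+1}}\in[\theta-\theta^{k+1},\theta].$$

So $c_1,\ldots,c_k$ satisfy (3.1), which proves the first claim.

Now let $\zeta$ be strictly concave. Then $\zeta^{-1}$ is continuous as a map into $[0,\infty]$, and $\chi(y)=\zeta^{-1}(y)/y$ is strictly increasing where it is finite. Since $H$ is lower semicontinuous on $[0,\infty)^2$ and $0<\theta_k<1$, the supremum defining $\theta_k$ is attained.

Let $b$ be the first nonzero weight of a maximiser, and let $c\ge0$ be the number that follows it in (3.1). Replace $b$ by the two weights $\kappa$ and $b-\kappa$. For small $\kappa>0$,

$$H(\kappa,b-\kappa)+H(b-\kappa,c)\le\kappa\,\chi(\kappa/b)+(b-\kappa)\,\chi\Big(\frac b{b+c}\Big)<H(b,c).$$

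The resulting $k+1$ weights satisfy (3.1) strictly. They still satisfy it after multiplication by a number slightly above 1, so $\theta_{k+1}>\theta_k$. ∎

### 4.3. Proof of Proposition 2

Regard $y_i$ as defined for every slot, whether or not it is probed. Then $P(|y_i-v_i|>a)\le2\exp\{-\ell/(2\sigma^2)\}$.

Condition on the earlier stages, if any. Consider the nonempty unions of slots of the forms $S\cap G$ and

$$B(S,\pi)=\bigcup\{\text{slots }i\text{ in }S\cap G:\ |v_i-\pi(z_i)|>5a\},$$

where $S$ is a run and $\pi\in\Pi_n$. There are $n^{O(1)}$ such sets $B$. For each of them,

$$\min_{i\text{ in }B}U_i\le\ell/(M|B|)\tag{4.3}$$

fails with probability at most $\exp(-\ell)$.

If $D_i$ counts the probes made through $U_0,\ldots,U_i$, then $\exp\{D_i-2M^{-1}\sum_{i'\le i}\Lambda(i')\}$ is a supermartingale of mean at most 1. So (d) fails with probability at most $\exp(-\ell)$.

Since $\ell\ge(\log_2n)^2$, a union bound shows that (d), (4.3) and $|y_i-v_i|\le a$ all hold with the stated probability. We work on that event.

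Let $h\ge\eta$ and $x\notin\mathcal E(h)$, and let $\pi_0$ attain $\omega(x,h)$. It is bounded by 2 on a window of length at least $\eta$. By Markov's inequality for derivatives of polynomials, it varies by at most $4r^2/(M\eta)\le4r^2/n\le a$ over a slot in the window. For every such slot $i$, and every $u$ in it,

$$|v_i-\pi_0(u)|\le2a,\qquad|g(u)-\pi_0(z_i)|\le2a,\qquad|y_i-\pi_0(z_i)|\le3a.\tag{4.4}$$

A member of $\Pi_n$ within $1/n$ of $\pi_0$ therefore fits all probes in the window. This proves (a).

The first claim in (b) is immediate from (4.3). If $\pi$ fits the probes in $S$, then $B(S,\pi)$ contains no probe, so (4.3) gives $|B(S,\pi)|\le\ell/\Lambda$. At a point $x\in S\cap G$ outside $B(S,\pi)\cup\mathcal E(\eta)$, in slot $i$, we have $|\pi(z_i)-v_i|\le5a$. By (4.4) we also have $|v_i-g(x)|\le3a$. This proves (b).

In (c), take $h=w$ in (4.4). Then $|\pi-\pi_0|\le7a$ at $r$ points that are at least $w/(2r)$ apart. Lagrange's formula gives $|\pi-\pi_0|\le7ar(4r)^{r-1}$ throughout the window, and (4.4) completes the bound. For interpolation on $S$, a fit exists by (a) unless $S\subseteq\mathcal E(|S|)$, and the left ends are at least $|S|/r-1/M\ge|S|/(2r)$ apart. ∎

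### 4.4. Proof of Theorem 2

We begin with a reduction that also serves for finite $k$. Let $\mathcal B_a=\{|\hat g_a-g|>C_0a\}$. If $x$ lies in none of $\mathcal B_1,\mathcal B_{1/2},\ldots,\mathcal B_a$, induction in (2.5) gives $f_a(x)=\hat g_a(x)$. The later layers move this value by at most $3C_0a$. Considering the first $\mathcal B_a$ that contains $x$, we obtain

$$\int|\hat g-g|^q\le(8C_0)^q\Big(a_*^q+\sum_aa^q|\mathcal B_a|\Big).\tag{4.5}$$

Fix a layer, and put

$$\nu=n/\ell^5,\quad\alpha=a/\gamma,\quad\rho(h)=\rho(\alpha,h),\quad N'=\nu\alpha^2\le N/\ell^2,\quad\mu=2\alpha^{-q}\nu^{-\theta_k}.$$

By (2.4) and Proposition 1,

$$|\mathcal E(h)|\le\gamma\rho(h),\qquad\rho(\eta)<\mu,\tag{4.6}$$

and every $k$-chain of height $\alpha$ for sample size $\nu$ has its last $m$ below $\mu$.

It suffices to prove that, on the event of Proposition 2,

$$\text{the layer makes at most }CN\ell\text{ probes, and }|\mathcal B_a|\le CJ\mu.\tag{4.7}$$

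For then the number of observations is at most $Cn/J\le n$, so the scheme is not halted. Also $a_*^2\le4\ell^3/n$ and $\theta_k\le q/2$, so (4.5) bounds the risk by $CJ^2\nu^{-\theta_k}+2^q\exp(-\ell/C)$. This is the bound required.

We now prove (4.7) for the online scheme, with $k=\infty$. By (2.6),

$$M^{-1}\sum_i\Lambda(i)\le N\sum_{h\in\mathcal H}\sum_{i=0}^{M-1}\frac1{Mh+i}\le CN\ell.$$

Proposition 2(d) and $N\ge1$ give the bound on the number of probes.

Let $h\in\mathcal H$. A closed segment of length less than $h$, together with the slot that closed it, is a run of length at most $h$ whose probes cannot be fitted. By Proposition 2(a),

$$\text{every closed segment of length less than }h\text{ lies in }\mathcal E(h).\tag{4.8}$$

If the last segment is shorter than $\eta$, it lies in $[1-\eta,1)$, where we interpolate. So the part of $\mathcal B_a$ in that interval, or in segments shorter than $\eta$, is contained in $\mathcal E(\eta)$. Since $|\mathcal E(\eta)|\le\gamma\mu$, we may disregard $\mathcal E(\eta)\cup[1-\eta,1)$ from now on.

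For $h\in\mathcal H$ with $h>\eta$, let $\mathcal S_h$ be the collection of segments with $h/2\le|S|<h$. Put

$$K^*=\max\{\rho(h')/h':\ h'\in\mathcal H,\ h'\ge h\}\ge\tfrac12.$$

Let $h^*$ attain the maximum, and put $m^*=\rho(h^*)=K^*h^*$. The pair $(m^*,K^*)$ is admissible at height $\alpha$.

By (4.8), for each $h'\ge h$ the collection $\mathcal S_{h'}$ has at most $1+2\gamma\rho(h')/h'\le4\gamma K^*$ members. Closed segments shorter than $h$ have total length at most $\gamma hK^*$. Hence, for every $i$,

$$h+T_h(i)\le h+M^{-1}+\sum_S\min(|S|,h)\le CJhK^*.$$

In a segment of $\mathcal S_h$, every slot after the first has $A_i<h$. The first slot either was probed or is slot 0, which has $A_0=0$. So these segments are probed at rate at least $\Lambda=N/(CJhK^*)$. Define

$$w=hK^*/N',$$

and note that $\ell/\Lambda\le Cw/J\le w/(8r)$ for large $n$. There are two cases.

*Case 1: $w\ge h$.* Then $K^*\ge N'$, so two copies of $(m^*,K^*)$ form an $\infty$-chain, and $m^*<\mu$. The segments of $\mathcal S_h$ have total length at most $4\gamma K^*h\le4\gamma\mu$.

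*Case 2: $w<h$.* By Proposition 2(b), the part of $\mathcal B_a$ in these segments has measure at most $4\gamma K^*w$.

That part also lies in $\mathcal E(w)$. To see this, take $x\in S\in\mathcal S_h$ outside $\mathcal E(w)\cup\mathcal E(\eta)$, and put $w'=\max(w/2,\eta)\le|S|$. Choose a half-open subinterval of $S$ of length $w'$ that contains $x$, and cut it into $2r$ equal parts. Each part contains a run of length at least $w'/(2r)-2/M\ge w'/(4r)\ge\ell/\Lambda$, and hence a probe. Taking probes from alternate parts, Proposition 2(c) shows that $x\notin\mathcal B_a$.

The measure in question is therefore at most $4\gamma m$, where $m=\min\{K^*w,\rho(w)\}$. If $m>0$, put $K=m/w\le K^*$. Both $(m^*,K)$ and $(m,K)$ are admissible, and

$$N'm=KhK^*\le Km^*.$$

They form an $\infty$-chain, so $m<\mu$.

In both cases $\mathcal S_h$ contributes at most $4\gamma\mu$ to $|\mathcal B_a|$. Summing over the $2J+1$ values of $h$ proves (4.7). ∎

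### 4.5. Proof of the upper bound in Theorem 1

The case $k=\infty$ follows from Theorem 2. For finite $k$ we keep the notation of Section 4.4 and verify (4.7). If $\mu\ge1$ the layer takes no probes, so assume $\mu<1$.

Put $m_0=\delta_0=1$. At stage $j<k$, define

$$K_j=N'\mu/m_{j-1},\qquad h_j=\max\{h>0:\rho(h)\ge K_jh\},\qquad m_j=K_jh_j,$$

with $h_j=0$ if the set is empty. Otherwise the maximum exists by upper semicontinuity, and $m_j$ is the largest $m$ for which $(m,K_j)$ is admissible. Since $m_1\le m_0$, induction shows that $K_j$ is nondecreasing, while $m_j$ and $h_j$ are nonincreasing.

Take $\Lambda_j=N/m_{j-1}$. Let $\delta_j$ be the least power of two that exceeds $h_j$ and is at least $\eta$. Then

$$\rho(h)<K_jh\qquad\text{for }h\ge\delta_j.\tag{4.9}$$

The layer ends after stage $j$ if $\rho(\delta_j)\le\mu$.

The set $G_j$ is a union of dyadic intervals of length $\min(\delta_j,1)$. We have $|G_j|\le\gamma\rho(\delta_j)$, by Proposition 2(a) if $\delta_j\le1$ and trivially otherwise. If the layer ends, it therefore abandons measure at most $\gamma\mu$. If it continues, (4.6) gives $\delta_j>\eta$, so $\delta_j\le2h_j$. Then $m_j>0$, and (4.9) gives $|G_j|\le2\gamma m_j$. By Proposition 2(d), each stage before the last makes at most $\ell+4\gamma N$ probes.

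Next we count the maximal passing intervals in stage $j$. There are none if $\delta_j>1$. Otherwise $K_j>1$ by (4.9). Each such interval is either $[0,1)$ or one half of an interval whose probes cannot be fitted. By Proposition 2(a) and (4.9), there are at most $\gamma K_j$ intervals of the latter kind of each length. The count is thus at most $CJK_j$. By Proposition 2(b), the measure that stage $j$ adds to $\mathcal B_a\setminus\mathcal E(\eta)$ is at most

$$CJK_j\,\ell/\Lambda_j=CJ\ell\,\mu N'/N\le C\mu.$$

Suppose that the layer reaches stage $k$, and put $w=m_{k-1}/N'$. If $\rho(w)\ge\mu$, then appending $(\mu,\mu/w)$ to the pairs $(m_j,K_j)$, $j<k$, gives a $k$-chain whose last $m$ is $\mu$. This is impossible, so $\rho(w)<\mu$.

Let $\delta_k$ be the largest power of two not exceeding $\max(w,\eta)$. Then $\rho(\delta_k)<\mu<\rho(\delta_{k-1})$, so $\delta_k<\min(\delta_{k-1},1)$. Hence $G_{k-1}$ is a union of at most $2\gamma m_{k-1}/\delta_k\le4\gamma N'$ dyadic intervals of length $\delta_k$. Interpolation on them takes at most $CN$ probes. By Proposition 2(c), it adds at most $|\mathcal E(\delta_k)|\le\gamma\mu$ to $|\mathcal B_a|$. This proves (4.7). ∎

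### 4.6. Proof of the lower bound in Theorem 1

We use two standard testing arguments. Let $Z$ be a random element, independent of $\xi$ and the errors, that determines two signals $g$ and $g'$. Let $P$ and $P'$ be the joint laws of $Z$, $\xi$ and the data when a given design is run on $g$ and on $g'$, respectively. Write $\|P-P'\|$ for the largest difference in the probability of an event.

First, suppose that we may interrupt the design just before an observation, by a rule depending on $Z$, $\xi$ and the past. Then

$$\|P-P'\|\le P(\text{interrupted})+\frac1{2\sigma}\Big\{E'\sum(g-g')^2(X_i)\Big\}^{1/2},\tag{4.10}$$

where the sum is over observations made before the interruption. Indeed, the Kullback–Leibler divergence of the interrupted version of $P'$ from that of $P$ is $E'\sum(g-g')^2(X_i)/(2\sigma^2)$. Pinsker's inequality applies to the part of any event on which there is no interruption.

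Second, suppose that the signal has $K$ designated disjoint cells of length $h$, and that $Z$ includes a uniformly chosen one of them, $B$. Suppose that $g=g'+\tau b\varphi_B$, where $b>0$ is fixed and $\tau$ is a symmetric sign independent of $(g',B)$. Then

$$\|P-P'\|\le\tfrac14\quad\Longrightarrow\quad E\int|\hat g-g|^q\ge\tfrac14Khb^q\int\varphi^q.\tag{4.11}$$

By the triangle inequality, $\int_B|\hat g-g|^q\ge hb^q\int\varphi^q$ for at least one of the two values of $\tau$. This event therefore has $P'$-probability at least $\frac12$, and $P$-probability at least $\frac14$. Under $P$, the cell $B$ is still uniform given the signal and the data, and (4.11) follows.

*The prior.* Take a regular $k$-chain for sample size $n$, of value at least $\frac12n^{-\theta_k}$. In describing the prior for $k=\infty$, read $k$ as 2 and put $K_1=K_2=K$. Adjoin $(m_0,K_0)=(1,1)$.

For $0\le j\le k$, replace $m_j$ by the largest power of two not exceeding $m_j/4$, and $K_j$ by the largest power of two not exceeding $K_j$. In terms of the new values, and with $h_j=m_j/K_j$,

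$$a^pm_j\le\tfrac14(8h_j)^{\zeta(p)}\quad(p\ge0),\qquad a^qm_k\ge\tfrac1{16}n^{-\theta_k}.\tag{4.12}$$

Also (3.5) or (3.6) holds with $\nu=n$ and an extra factor 4 on the right.

The only cell of level 0 is $[0,\frac14)$. Cut each cell of level $j-1$ into $m_{j-1}/m_j$ equal pieces and choose one uniformly, independently of all other choices. Cut that piece into $K_j/K_{j-1}$ equal cells of level $j$. There are $K_j$ cells of level $j$, each of length $h_j$. Let $F$ be the union of the cells of level $k$, and put

$$g=\kappa a\sum_I\tau_I\varphi_I.$$

The sum is over those cells, the signs are independent and symmetric, and $\kappa\in(0,1)$ is a small constant.

*Membership of the class.* Let $\phi(h)$ be the measure of the $h$-neighbourhood of $F$ in $[0,1]$. We claim that

$$a^p\phi(h)\le(8h)^{\zeta(p)}\qquad(h_k\le h\le1).\tag{4.13}$$

This is trivial for $h\ge h_0=\frac14$. Let $h_j\le h\le h_{j-1}$. The set $F$ is covered by $K_{j-1}$ intervals of total length $m_j$, so $\phi(h)\le3\max(m_j,K_{j-1}h)$.

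If the maximum is $m_j$, then (4.12) gives the claim. Otherwise $h\in[m_j/K_{j-1},h_{j-1}]$. The inequality $a^pK_{j-1}h\le\frac14(8h)^{\zeta(p)}$ holds at both ends of this interval, by (4.12) and because $m_j/K_{j-1}\ge h_j$. Both sides are multiples of powers of $h$, so it holds throughout. This proves (4.13).

The oscillation $\omega(\cdot,h)$ is at most $\kappa a$, and it vanishes outside the $h$-neighbourhood of $F$. For $h<h_k$, Taylor's theorem also bounds it by $C\kappa a(h/h_k)^r$. Use (4.13) at $\max(h,h_k)$, together with $\zeta(p)\le rp$. The result is

$$\int\omega(x,h)^p\,dx\le(C8^r\kappa)^ph^{\zeta(p)}\qquad(p>0,\ 0<h\le1).$$

For small $\kappa$, every realisation of $g$ therefore lies in $\mathcal M(\zeta,1)\subseteq\mathcal M(\zeta,\gamma)$.

*Finitely many stages.* Choose a cell $B_k$ of level $k$ uniformly, and let $B_j$ be the cell of level $j$ containing it. Let $Z$ record all the choices and signs. Let $P_j$ be the law when the design is run on the signal obtained by setting $g$ to zero on $B_j$. Let $\Delta_j$ be the distance between $P$ and $P_j$ on events determined by $Z$, $\xi$ and the first $j$ batches. Then $\Delta_0=0$.

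Among the times in the first $j$ batches, let $D$ be the number in $B_{j-1}$ and $D'$ the number in $F\cap B_j$. Both are determined by $Z$, $\xi$ and the first $j-1$ batches. Put $A=16k$. Under $P$, the cell $B_{j-1}$ is uniform among $K_{j-1}$ disjoint cells given the signal and the data. Hence

$$P(D>An/K_{j-1})\le1/A.$$

Under $P_{j-1}$, given $B_{j-1}$, the times are independent of the choices made inside $B_{j-1}$, including the choice of $B_j$. Each point of $B_{j-1}$ belongs to $F\cap B_j$ with conditional probability $(m_k/K_j)/h_{j-1}$. So

$$E_{j-1}\{a^2D'\,I(D\le An/K_{j-1})\}\le\frac{Ana^2m_k}{K_jm_{j-1}}\le4A.$$

By Markov's inequality and the definition of $\Delta_{j-1}$,

$$P(a^2D'>4A^2)\le\Delta_{j-1}+2/A.$$

Apply (4.10) to $P$, $P_j$ and the first $j$ batches, interrupting before the number of times in $F\cap B_j$ exceeds $4A^2/a^2$. This gives

$$\Delta_j\le\Delta_{j-1}+2/A+\kappa A/\sigma.$$

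If $\kappa\le\sigma/(128k^2)$, then $\Delta_k\le\frac14$. By (4.11) and (4.12), the risk averaged over the prior is at least $C^{-1}n^{-\theta_k}$.

*Sequential designs.* Here each cell of level 1 contains exactly one cell of level 2. Choose $B_2\subseteq B_1$ as above, and let $g'$ be $g$ with the bump on $B_2$ removed. Interrupt before the number of times in $B_1$ exceeds $8n/K$. As before, $P(\text{interrupted})\le\frac18$.

Under $P'$, the position of $B_2$ within $B_1$ is independent of the data. Therefore

$$E'\sum(g-g')^2(X_i)\le\kappa^2a^2\,\frac{8n}K\,\frac{m_2}{m_1}\le32\kappa^2.$$

If $\kappa\le\sigma/24$, then (4.10) gives $\|P-P'\|\le\frac14$. Again (4.11) and (4.12) complete the proof. ∎

### 4.7. Proof of Theorem 3

The function $\zeta$ in (3.4) is nonnegative and strictly concave, and $\zeta(p)\le rp$. Also $\{\zeta(p)-1\}/p=-\log_2\{(\beta_0^p+\beta_1^p)^{1/p}\}$ is nondecreasing. So (2.3) holds. Clearly $|g|\le1$.

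Let $2^{-j-1}<h\le2^{-j}$. The window $(x-h,x+h)$ meets at most three dyadic intervals of length $2^{-j}$. Let $W$ be the largest of their weights. An interval of length $2^{-i}$ that meets the window has weight at most $W\beta_0^{i-j}$ if $i\le j$, and at most $W\beta_1^{i-j}$ if $i>j$. Applying Taylor's theorem to the levels $i\le j$, we find that

$$\omega(x,h)\le CW\Big\{\sum_{i\le j}(2^r\beta_0)^{i-j}+\sum_{i>j}\beta_1^{i-j}\Big\}\le CW.$$

Hence $\int\omega^p\le3C^p2^{-j\zeta(p)}\le3(2^rC)^ph^{\zeta(p)}$, and every realisation lies in one fixed class $\mathcal M(\zeta,\gamma)$. Theorems 1 and 2 and Corollary 1 give the upper bounds, and the inequality $\theta^\circ>\theta_1$.

For the lower bounds, fix $p>0$. For each $j$ put

$$i=\Big\lfloor\frac{(j+1)\beta_1^p}{\beta_0^p+\beta_1^p}\Big\rfloor,\qquad a=\beta_0^{j-i}\beta_1^i,\qquad K=\binom ji,\qquad h=2^{-j}.$$

Exactly $K$ intervals of length $h$ have weight $a$. Since $Ka^p$ is the largest term in the binomial expansion of $(\beta_0^p+\beta_1^p)^j$,

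$$Kha^p\ge h^{\zeta(p)}/(j+1).\tag{4.14}$$

Choose $B$ uniformly among these intervals, and obtain $g'$ by deleting the term for $B$ from (3.4). Let $A=128\sigma^2$, and suppose that

$$E\sum(g-g')^2(X_i)\le1/A.\tag{4.15}$$

Interrupting before this sum exceeds $8/A$, we get $\|P-P'\|\le\frac14$ from (4.10). By (4.11), the risk is then at least $C^{-1}Kha^q$.

For a sequential procedure that knows the weights, condition on them. The left side of (4.15) is at most $na^2/K$. Take $\theta=\theta^\circ$ and $p=(q-2\theta)/(1+\theta)$, and let $j$ be least such that $K/a^2\ge An$. Then $j=O(\log n)$. The step from $j-1$ to $j$ multiplies $K/a^2$ by at most $j/\beta_0^2$, so $K/a^2\le Cn\log n$. Raising (4.14) to the power $1+\theta$, and using (3.3), gives

$$Kha^q\ge(a^2/K)^\theta(j+1)^{-1-\theta}=n^{-\theta^\circ+o(1)}.$$

For a non-adaptive design, symmetry shows that $B$ is uniform among all $2^j$ intervals, independently of the times. The left side of (4.15) is then at most $na^2h$. Take $p=q-2\theta_1$, and let $j$ be least such that $1/(a^2h)\ge An$. Then $j=O(\log n)$ and $a^2h\ge1/(Cn)$, so (4.14) gives

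$$Kha^q\ge(a^2h)^{\theta_1}/(j+1)=n^{-\theta_1+o(1)}.\qquad∎$$
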